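# Tensor PCA Reduces to Noisy Single-Index Models and Wide Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical-to-computational gaps in Gaussian single- and multi-index models are usually established against a restricted family of algorithms, such as message passing or low-degree polynomials. In this work we show that, at high noise or large width, they hold against every polynomial-time algorithm, assuming the standard hardness conjecture for tensor PCA. Our main contribution is an average-case reduction that turns a spiked tensor into labelled Gaussian samples from the teacher model, with vanishing error in total variation. For a polynomial activation of degree $q$ and information exponent $k\ge3$, we first show that efficient recovery in the single-index model takes $d^{k/2\pm o(1)}/\lambda$ samples whenever the signal-to-noise ratio satisfies $\lambda=O(d^{-(q-1)/2})$. We then show that a random committee machine of width $p=\Omega(d^{(q-1)/2})$ starts to be efficiently learnable at $d^{k/2\pm o(1)}\min(p,d^{k/2})$ samples. In particular, a network of extensive width with cubic Hermite activation is statistically learnable from $d^{2+o(1)}$ samples, but its polynomial-time threshold is $d^{5/2\pm o(1)}$.

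## 1 Introduction

How much data does an efficient algorithm need to find the features of a random neural network? The usual setting for this question is a multi-index teacher,
$$y=g(W^\star x),\qquad x\sim\mathcal N(0,I_d),\qquad W^\star\in\mathbb R^{p\times d}.$$
Many such models have a range of sample sizes in which the weights are identifiable and no efficient method is known to find them (Aubin et al., 2018; Damian et al., 2024; Barbier et al., 2025).

The evidence for these hard phases concerns particular classes of algorithms: approximate message passing (AMP) and other first-order methods, statistical queries, and low-degree polynomials. Such evidence can mislead. Lattice reduction beats AMP in noiseless phase retrieval (Song et al., 2021), and general forms of the low-degree conjecture have counterexamples (Mao, 2026). A reduction from a canonical hard problem covers all algorithms at once. It is also demanding, because it has to reproduce the Gaussian covariates, the random weights, the activation and the noise.

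The natural source problem is tensor PCA. The empirical Hermite tensors of a single-index model resemble spiked tensors, and this analogy has guided the design of algorithms (Damian et al., 2023, 2024). A hardness proof must go the other way, from a tensor to samples.

Our starting point is the work of Defilippis et al. (2026a). They show that a noise sensitivity exponent (NSE) $\beta_\star$ sets the AMP threshold $n/d\asymp\lambda^{-\beta_\star}$ of even single-index models at small signal-to-noise ratio $\lambda$. They also observe that a neuron in a committee machine of width $p$ behaves like a single-index model with $\lambda\asymp1/p$. Each sample from a wide network therefore says very little about any one neuron.

We show that this weakness makes a reduction possible. A spiked tensor below its computational threshold can be used to nudge Gaussian covariates along the unknown spike, and a small nudge is all that a weak neuron requires.

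## 2 Setting, definitions, and related works

### 2.1 Target function

Write $c_j(g)=\mathbb E_{z\sim\mathcal N(0,1)}[g(z)\mathrm{He}_j(z)]$. Throughout, $\sigma$ is a fixed polynomial of degree $q$ with Gaussian mean zero and variance one. Its information exponent (Ben Arous et al., 2021) is $k=\min\{j:c_j(\sigma)\ne0\}$, and we assume $k\ge3$. We observe $n$ independent samples with $x\sim\mathcal N(0,I_d)$ and noise $\xi\sim\mathcal N(0,1)$. The weights are independent $\mathcal N(0,I_d/d)$ vectors.

**Concrete cases.** We study two models.

(i) *Single-index models:*
$$y=\sqrt\lambda\,\sigma(w^\star\cdot x)+\xi.\tag{1}$$

(ii) *Separable multi-index models*, with known readouts $a_\ell$ and fixed $\Delta>0$:
$$y=f(x)+\sqrt\Delta\,\xi,\qquad f(x)=\sum_{\ell=1}^pa_\ell\,\sigma(w^\star_\ell\cdot x).\tag{2}$$
The *committee machine* is the case $a_\ell=p^{-1/2}$.

**High-dimensional limit.** We let $d\to\infty$, with $n$, $p$, $\lambda^{-1}$ and $|a_\ell|^{\pm1}$ efficiently computable and bounded by a polynomial in $d$. Algorithms use real arithmetic and can draw Gaussian variables. The letter $\varepsilon$ denotes an arbitrary constant in $(0,1/4)$.

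### 2.2 The tensor PCA conjecture

For a unit vector $w\in\mathbb R^d$, let $\mathsf T_L(w,s)$ be the law of
$$Y=\sqrt s\,w^{\otimes L}+Z,$$
where $Z$ has independent standard Gaussian entries (Montanari and Richard, 2014). We call $s$ the strength. Recovery is statistically possible for $s\gg d$, while known polynomial-time algorithms need $s$ of order $d^{L/2}$.

**Conjecture 2.1 (Tensor PCA).** *Fix $L\ge3$ and $\delta>0$. Let $w$ be uniform on the sphere and $Y\sim\mathsf T_L(w,d^{L/2-\delta})$. Every unit vector $\hat w(Y)$ computed in polynomial time satisfies $\mathbb E(\hat w\cdot w)^2\to0$.*

This exponent is supported by sum-of-squares lower bounds (Hopkins et al., 2017) and by a reduction from a partite form of hypergraphic planted clique (Brennan and Bresler, 2020). Under the conjecture we obtain two main results.

1. In single-index models with $\lambda=O(d^{-(q-1)/2})$, the threshold for efficient recovery is $n=d^{k/2\pm o(1)}/\lambda$. Statistically, $d^{1+o(1)}/\lambda$ samples suffice.
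2. In committee machines with $p=\Omega(d^{(q-1)/2})$, the threshold for efficiently improving on the prior mean is $n=d^{k/2\pm o(1)}\min(p,d^{k/2})$. Statistically, $pd^{1+o(1)}$ samples suffice to learn $f$.

### 2.3 Examples

For the committee machine with $\sigma=\mathrm{He}_3/\sqrt6$, our bounds are as follows, up to factors $d^{o(1)}$.

| Width | Statistically sufficient | Necessary in polynomial time | Matching algorithm |
|---|---|---|---|
| $d^{2/3}\ll p\ll d$ | $pd$ | $p^{5/2}$ | not claimed |
| $p\asymp d$ | $d^2$ | $d^{5/2}$ | yes |
| $d\le p\le d^{3/2}$ | $pd$ | $pd^{3/2}$ | yes |
| $p\ge d^{3/2}$ | $\min(pd,d^3)$ | $d^3$ | yes, a linear estimator |

### 2.4 Further related works

The closest reduction is that of Mondelli and Montanari (2019). Assuming that overcomplete tensor decomposition is hard, they show hardness of learning polynomial two-layer networks of width much larger than $d^{3/2}$. They compute labels by evaluating a tensor at the covariates. As Section 5 explains, this construction gives no gap at extensive width when applied to tensor PCA.

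Cryptographic lower bounds for Gaussian inputs use high-frequency links or specially constructed networks (Song et al., 2021; Daniely and Vardi, 2021; Chen et al., 2022). Bresler and Harbuzova (2026) give reductions among $k$-XOR and tensor PCA problems. To our knowledge, no earlier reduction locates a polynomial sample threshold for a random network with a fixed activation.

For restricted algorithms, Oko et al. (2024) prove a correlational query lower bound of order $pd^{k/2}$ for additive models. Barbier et al. (2025) argue, from replica calculations and experiments, that specialization at $p\asymp d$ and $n\asymp d^2$ takes exponential time for many targets.

We use two established reduction tools: Gaussian cloning (Brennan et al., 2018), and the completion of correlated noise to white noise (Brennan and Bresler, 2020). For matrices, our Lemma A.2 is close to the random-rotation reduction to sparse PCA of Brennan et al. (2018).

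## 3 Statistical-computational gap in single-index models at high noise

We begin with the reduction, which is unconditional. It applies when the link is weak and each of its Hermite coefficients is below the tensor PCA threshold of the same order.

**Theorem 3.1 (Reduction).** *Fix $q\ge2$ and $\varepsilon$. There are an order $L=L(q)$, a constant $\delta>0$ and a randomized polynomial-time map with the following property. Let $g_1,\dots,g_n$ be given polynomials of degree at most $q$ with*
$$c_j(g_i)^2\le d^{-\varepsilon}\min\Big\{d^{-(q-1)/2},\ \frac{d^{j/2}}n\Big\},\qquad 1\le j\le q.\tag{3}$$
*Uniformly over unit vectors $w$, the map sends $Y\sim\mathsf T_L(w,d^{L/2-\delta})$ to a dataset within $o(1)$ in total variation of $n$ independent pairs*
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=g_i(w\cdot x_i)+\xi_i.$$

**Weak recovery.** The *overlap* of two vectors is the absolute cosine of their angle. An estimator achieves *weak recovery* if its expected overlap with $w^\star$ does not tend to zero.

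**Theorem 3.2.** *Consider model (1) with $\lambda=O(d^{-(q-1)/2})$.*

1. *Under Conjecture 2.1, no polynomial-time algorithm achieves weak recovery when $n\le d^{k/2-\varepsilon}/\lambda$.*
2. *A polynomial-time algorithm achieves overlap $1-o(1)$ when $n\ge d^{k/2+\varepsilon}/\lambda$.*
3. *An unrestricted estimator achieves overlap $1-o(1)$ when $n\ge d^{1+\varepsilon}/\lambda$.*

**Reaching the NSE scale.** For even $k\ge4$, the activation $\mathrm{He}_k$ has $\beta_\star=2$. The scale $d\lambda^{-2}$ of Defilippis et al. (2026a) meets the tensor scale $d^{k/2}/\lambda$ at $\lambda=d^{1-k/2}$. The reduction reaches this point if the covariates may be very slightly tilted.

**Theorem 3.3.** *Let $k\ge4$, $\sigma=\mathrm{He}_k/\sqrt{k!}$ and $\lambda=O(d^{1-k/2})$. In model (1), let $w^\star$ be uniform on the sphere, and let the density of $x$ with respect to $\mathcal N(0,I_d)$ be proportional to*
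$$1+\frac{\lambda}{2\,k!}\,\mathrm{He}_{2k}(w^\star\cdot x)\,\mathbf 1\{|w^\star\cdot x|\le\log d\}.\tag{4}$$
*Then parts 1 and 2 of Theorem 3.2 hold. In the range of part 1, the marginal law of the whole design $(x_1,\dots,x_n)$ is within $o(1)$ of the standard Gaussian law in total variation.*

At $\lambda=d^{1-k/2}$ the threshold is $n/d=\lambda^{-2\pm o(1)}$, which is the NSE law. By the last assertion, the lower bound also holds for exactly Gaussian designs if the algorithm must, for most designs, recover every unit vector $w^\star$.

## 4 The specialization threshold in large separable multi-index models

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal N(0,I_d))$ when applied to functions. The *risk* of a learner is $\mathbb E\|f-\hat f\|^2$, averaged over the weights and the data. We let the learner output any polynomial of degree at most $q$. This is no restriction, since an efficiently evaluable predictor can be clipped and then projected onto these polynomials by sampling.

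For the committee machine, the prior mean $\mathbb E_Wf$ has risk $1+o(1)$.

**Theorem 4.1.** *Consider the committee machine with $p=\Omega(d^{(q-1)/2})$, and set $n_\star=d^{k/2}\min(p,d^{k/2})$.*

1. *Assume Conjecture 2.1 and $n\le d^{-\varepsilon}n_\star$. Every polynomial-time learner has risk at least $1-o(1)$. Moreover, for any list of vectors that it outputs and any fixed $\eta>0$, the expected fraction of neurons having overlap at least $\eta$ with a member of the list tends to zero.*
2. *If $n\ge d^{\varepsilon}n_\star$, a polynomial-time learner has risk at most $1-c_k(\sigma)^2/k!+o(1)$. This is $o(1)$ when $\sigma=\mathrm{He}_k/\sqrt{k!}$.*
3. *If $n\ge pd^{1+\varepsilon}$, an unrestricted learner has $\|f-\hat f\|\to0$ in probability.*

The risk lower bound is a special case of a statement about arbitrary readouts. It says that the weak neurons remain noise for every efficient learner.

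**Theorem 4.2.** *Consider model (2). Let $S\subseteq[p]$ be given, put $A=\sum_{\ell\in S}a_\ell^2$, and let $d^{\Omega(1)}\le D\le d$. Suppose that*
$$\max_{\ell\in S}a_\ell^2=O(D^{-(q-1)/2}),\qquad n\max_{\ell\in S}a_\ell^2\le D^{k/2-\varepsilon},\qquad nA\le D^{k-\varepsilon}.$$
*Under Conjecture 2.1, every polynomial-time learner has risk at least $(1-o(1))A$.*

**Remark 4.3.** Two further choices of parameters are worth recording.

- For the cubic committee machine with $p\le d$, taking $D=p$ gives the first row of the table in Section 2.3.
- Consider hierarchical readouts $a_\ell=\ell^{-\gamma}$ with $\gamma>1/2$ (Ren et al., 2025; Defilippis et al., 2026b). Suppose that $p\le d^{k/2}$ and $d^{(k+q-1)/2}\le n\le d^{k/2-\varepsilon}p^{2\gamma}$. Take $S=[\ell_0,2\ell_0]$ with $\ell_0^{2\gamma}=nd^{\varepsilon'-k/2}$, and let $\varepsilon'\downarrow0$. Every efficient learner then has risk at least $d^{-o(1)}(n/d^{k/2})^{-1+1/(2\gamma)}$.

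## 5 Sketch of proofs

Complete proofs are in Appendices A–D.

### 5.1 Single-index models at large noise

Take $\sigma\propto\mathrm{He}_k$ and $Y\sim\mathsf T_k(w,s)$. The direct way to produce a label is to contract all $k$ indices of $Y$ with the Hermite tensor of a covariate. The resulting signal-to-noise ratio is of order $s/d^k$, which is below $d^{-k/2}$ in the hard regime. Even after optimizing the source dimension, this proves only $n\ge p^{2-o(1)}$ for a committee machine. At $p\asymp d$ that is the statistical scale.

We instead draw the labels first and use the tensor to move the covariates. Contracting $k-1$ indices with the Hermite tensor of a Gaussian vector $u_i$ leaves a vector whose mean is parallel to $w$. Its $d$ noise coordinates are no longer wasted, since they supply the Gaussian part of the covariate. After completing the noise to white noise, we obtain
$$x_i=\frac{u_i+\zeta_i+b(y_i,w\cdot u_i)\,w}{\sqrt2},\qquad b(y,z)\propto\sqrt\lambda\,y\,\mathrm{He}_{k-1}(z),$$
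with independent standard Gaussian $\zeta_i$. The completion is possible when $\lambda(n+d^{k-1})\ll s$.

This reproduces the likelihood of model (1) to order $\sqrt\lambda$. The error at order $\lambda$ is a polynomial of degree $2k$ in $w\cdot x$, and we cancel it by further moves built from tensors of orders up to $2k$. Cancelling its top term requires $\lambda\ll d^{-(k-1)/2}$. That term does not depend on the label, so leaving it in place only tilts the covariates. This gives Theorem 3.3.

### 5.2 Separable multi-index models

We plant the spike as one neuron and draw the others ourselves. A learner with non-trivial risk must respond to a typical neuron. Averaging several runs gives a polynomial whose squared correlation with the planted neuron exceeds $d^{-k/2}$ by a power of $d$. Contracting a fresh tensor of high order with copies of a coefficient tensor of this polynomial then reveals the spike.

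## 6 Conclusion

At high noise or large width, the hard phases of Gaussian teacher-student models with polynomial activations follow from the hardness of tensor PCA, with the correct sample exponent. This includes an extensive-width network trained on quadratically many samples.

**Limitations.** The lower bounds are conditional, and they use Conjecture 2.1 at orders larger than $q$. They require label noise and a polynomial activation with information exponent at least three. They also require $\lambda$ to be polynomially small in $d$, so they do not cover fixed $\lambda$ in the proportional regime.

**Perspectives.** Our construction can create a Hermite coefficient of order $j$ only if its square is below $d^{1-j/2}$. Activations such as $\tanh$ therefore need a different idea or a different source problem. A more immediate question is whether the tilt in Theorem 3.3 can be removed.

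## References

- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS.
- J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk (2025). Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- M. Brennan, G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. COLT.
- M. Brennan, G. Bresler, W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. COLT.
- G. Bresler, A. Harbuzova (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
- S. Chen, A. Gollakota, A. Klivans, R. Meka (2022). Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS.
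- A. Damian, E. Nichani, R. Ge, J. D. Lee (2023). Smoothing the landscape boosts the signal for SGD. NeurIPS.
- A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. COLT.
- A. Daniely, G. Vardi (2021). From local pseudorandom generators to hardness of learning. COLT.
- L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard (2026a). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
- L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard (2026b). Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.
- V. de la Peña, E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.
- J. Ding, T. d'Orsi, C.-H. Liu, D. Steurer, S. Tiegel (2022). Fast algorithm for overcomplete order-3 tensor decomposition. COLT.
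- R. Ge, T. Ma (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. RANDOM.
- S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer (2017). The power of sum-of-squares for detecting hidden structures. FOCS.
- S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- M. Mondelli, A. Montanari (2019). On the connection between learning two-layer neural networks and tensor decomposition. AISTATS.
- A. Montanari, E. Richard (2014). A statistical model for tensor PCA. NeurIPS.
- K. Oko, Y. Song, T. Suzuki, D. Wu (2024). Learning sum of diverse features. arXiv:2406.11828.
- Y. Ren, E. Nichani, D. Wu, J. D. Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. Preprint.
- M. J. Song, I. Zadik, J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. NeurIPS.
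- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.

## A Proof of Theorem 3.1

The symbol $\lesssim$ hides constants and powers of $\log d$. Tensors carry the Frobenius norm. The Hermite tensor $\mathbf H_j(x)$ is the symmetric tensor with $\langle\mathbf H_j(x),w^{\otimes j}\rangle=\mathrm{He}_j(w\cdot x)$ for all unit $w$. Its second-moment operator has norm $j!$, and $\|\mathbf H_j(x)\|^2=O(d^j)$ when $\|x\|^2\le2d$.

We use two inequalities for symmetric matrices of polynomial size (Tropp, 2012). Each holds with probability $1-d^{-C}$ for any fixed $C$.

- *Chernoff.* A sum of independent positive semidefinite matrices of norm at most $B$, with expectation $M$, has norm $\lesssim\|M\|_{\rm op}+B$.
- *Khintchine.* For independent signs $\tau_i$, we have $\|\sum_i\tau_iM_i\|_{\rm op}\lesssim\|\sum_iM_i^2\|_{\rm op}^{1/2}$.

### A.1 Tensors of all orders from one tensor

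**Lemma A.1.** *Fix $J\ge1$ and $\varepsilon$. Let $L\ge5J$ be odd and $\delta=\varepsilon/(9J)$. From $Y\sim\mathsf T_L(w,d^{L/2-\delta})$ one can efficiently produce, up to $o(1)$ in total variation, any fixed number of independent tensors with laws $\mathsf T_j(w,d^{j/2-\varepsilon})$, $j\le J$.*

*Proof.* Three operations are exact. Adding noise lowers the strength. For fresh noise $Z$, the tensors $(Y\pm Z)/\sqrt2$ are independent and have half the strength. Tracing two indices and dividing by $\sqrt d$ lowers the order by two and the strength by a factor $d$. We thus have any fixed number of independent tensors of each odd order $j\le L$, with strength $d^{j/2-2\delta}$.

Now let $j\le J$ be even. Rescale a tensor of order one to $h=w+d^{\delta-1/4}\zeta$, with $\zeta$ standard Gaussian, and put $t=h\cdot w$. With high probability,
$$|t-1|\le d^{-1/5},\qquad\|h\|^2\le2d^{1/2+2\delta}.$$
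Condition on such an $h$. For odd $i<4J$, contract a fresh tensor of order $i+j$ with $h^{\otimes i}$ and rescale. This gives $t^iw^{\otimes j}$ plus white noise of known variance
$$\|h\|^{2i}d^{2\delta-(i+j)/2}=O(d^{8J\delta-j/2}).$$

The number $t$ is unknown, so we remove the dependence on it. The polynomial
$$P(t)=\frac{\int_0^t(1-u^2)^{2J-1}du}{\int_0^1(1-u^2)^{2J-1}du}$$
is odd, has degree $4J-1$, and satisfies $P(t)=1+O(|t-1|^{2J})$. A fixed linear combination of the contractions is therefore $P(t)w^{\otimes j}$ plus white noise of variance $o(d^{\varepsilon-j/2})$. Raise the variance to $d^{\varepsilon-j/2}$ and rescale. Replacing $P(t)$ by $1$ costs $O(d^{J/4-2J/5})=o(1)$ in total variation. ∎

### A.2 Moving covariates along the spike

**Lemma A.2.** *Let $Y_j\sim\mathsf T_j(w,s_j)$, $j\le J$, be independent, with $s_j=d^{j/2-\varepsilon/2}$. Let $b_{ij}$ be known numbers with*
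$$b_{ij}^2\,(n+d^{j-1})\lesssim d^{j/2-\varepsilon}.\tag{5}$$
*Up to $o(1)$ in total variation, one can efficiently produce $(u_i,v_i)_{i\le n}$ with*
$$v_i=\zeta_i+\Big(\sum_{j=1}^Jb_{ij}\mathrm{He}_{j-1}(w\cdot u_i)\Big)w,$$
*where all the $u_i$ and $\zeta_i$ are independent standard Gaussian vectors.*

*Proof.* Draw the $u_i$. Let $B_j$ be the $n\times d^{j-1}$ matrix with rows $\sqrt{J/s_j}\,b_{ij}\mathbf H_{j-1}(u_i)$. With high probability all $\|u_i\|^2\le2d$, so the Chernoff inequality gives
$$\|B_j\|_{\rm op}^2\lesssim s_j^{-1}\max_ib_{ij}^2\,(n+d^{j-1})\lesssim d^{-\varepsilon/2}.$$
Abort if some $\|B_j\|_{\rm op}>1$. Otherwise view $Y_j$ as a $d^{j-1}\times d$ matrix, draw standard Gaussian $n\times d$ matrices $Z_j'$, and set
$$V=\frac1{\sqrt J}\sum_{j=1}^J\Big(B_jY_j+(I_n-B_jB_j^\top)^{1/2}Z_j'\Big).$$
Given the $u_i$, the noise in each summand has independent columns with covariance $B_jB_j^\top+(I_n-B_jB_j^\top)=I_n$. The noise in $V$ is thus white and independent of the $u_i$. Row $i$ of $V$ has mean $\sum_jb_{ij}\mathrm{He}_{j-1}(w\cdot u_i)\,w$, and we take it as $v_i$. ∎

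### A.3 Choosing the move

Let $z,v$ be independent standard Gaussians and $t=(z+v)/\sqrt2$. The Hermite generating function gives
$$\mathbb E[\mathrm{He}_a(z)\mathrm{He}_c(v)\mid t]=2^{-(a+c)/2}\mathrm{He}_{a+c}(t).\tag{6}$$
For a polynomial $b$, define
$$\mathcal Ab(t)=\mathbb E[b(z)v\mid t],\qquad\mathcal Bb(t)=\mathbb E[b(z)(v^2-1)\mid t].$$
By (6), $\mathcal A\,\mathrm{He}_{j-1}=2^{-j/2}\mathrm{He}_j$. So $\mathcal A$ is a bijection onto the centered polynomials, and $\mathcal Bb$ is always centered.

For a centered polynomial $g$ of degree at most $q$ and variance $\lambda$, set
$$b_1=\mathcal A^{-1}g,\qquad b(y,\cdot)=y\,b_1+\tfrac12\mathcal A^{-1}\big[(y^2-1)(g^2-\lambda)-y^2\mathcal B(b_1^2)\big].\tag{7}$$

**Lemma A.3.** *Let $\lambda\le d^{-\Omega(1)}$. Draw $y\sim\mathcal N(0,1+\lambda)$ and $z,\zeta\sim\mathcal N(0,1)$ independently, and put $t=(z+\zeta+b(y,z))/\sqrt2$. The squared Hellinger distance between the laws of $(t,y)$ and $(z,g(z)+\xi)$ is $\lesssim\lambda^3+d^{-\omega(1)}$.*

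*Proof.* All densities are relative to standard Gaussian measure. With $v=\zeta+b(y,z)$, the triple $(y,z,v)$ has density
$$(1+\lambda)^{-1/2}\exp\Big(\frac{\lambda y^2}{2(1+\lambda)}\Big)\exp\Big(bv-\frac{b^2}2\Big).$$
Put $t'=(z-v)/\sqrt2$. The box $|y|,|t|,|t'|\le\log d$ has probability $1-d^{-\omega(1)}$. On it, $|yb_1|\lesssim\sqrt\lambda$ and $|b-yb_1|\lesssim\lambda$. Up to an error $\lesssim\lambda^{3/2}$, the density there equals
$$1+\tfrac\lambda2(y^2-1)+b(y,z)\,v+\tfrac12y^2b_1(z)^2(v^2-1).$$

Integrate over $|t'|\le\log d$. Extending the integral of this polynomial to all $t'$ costs $d^{-\omega(1)}$. By (7), the result is
$$1+\tfrac\lambda2(y^2-1)+\mathcal Ab(y,\cdot)(t)+\tfrac12y^2\mathcal B(b_1^2)(t)=1+yg(t)+\tfrac12(y^2-1)g(t)^2.$$
On the square $|t|,|y|\le\log d$, the target density $e^{yg(t)-g(t)^2/2}$ has the same expansion, with error $\lesssim\lambda^{3/2}$, and is at least $1/2$. The discarded parts of both laws have mass $d^{-\omega(1)}$. The inequality $(\sqrt\rho-\sqrt{\rho'})^2\le(\rho-\rho')^2/\rho$ concludes the proof. ∎

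### A.4 Conclusion of the proof

We may assume that each $g_i$ is centered, since constants can be added to the labels afterwards. Let $\lambda_i$ be its variance. By (3),
$$\lambda_i\lesssim d^{-(q-1)/2-\varepsilon},\qquad n\lambda_i\lesssim d^{q/2-\varepsilon}.$$
Draw $y_i\sim\mathcal N(0,1+\lambda_i)$. Let $b_{ij}$, $j\le2q$, be the coefficient of $\mathrm{He}_{j-1}$ in the polynomial $b(y_i,\cdot)$ built from $g_i$. With high probability all $|y_i|\le\log d$, and then $b_{ij}^2\lesssim c_j(g_i)^2+\lambda_i^2$.

Condition (5) holds. The first term vanishes for $j>q$, and for $j\le q$ it satisfies (5) by (3). For the second term and $1\le j\le2q$,
$$n\lambda_i^2\lesssim d^{1/2-2\varepsilon},\qquad d^{j-1}\lambda_i^2\lesssim d^{j-q-2\varepsilon}\le d^{j/2-2\varepsilon}.$$

Apply Lemma A.1 with $J=2q$ and $\varepsilon/2$, then Lemma A.2, and output $x_i=(u_i+v_i)/\sqrt2$ with label $y_i$. Under the ideal law of Lemma A.2 these pairs are independent. The component of $x_i$ orthogonal to $w$ is standard Gaussian and independent of $(w\cdot x_i,y_i)$. The latter pair has the law in Lemma A.3. The squared Hellinger distances therefore add up to
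$$\lesssim\sum_i\lambda_i^3+d^{-\omega(1)}\lesssim d^{1-q/2-3\varepsilon}=o(1).\qquad∎$$

## B Lower bounds in Theorems 3.2 and 3.3

We first record two devices that are also used in Appendix C.

**Padding.** Let $d^{\Omega(1)}\le D\le d$, and take the source dimension to be $d_0=\lfloor D^{1-\varepsilon/(4k)}\rfloor$. Suppose that we want $N$ samples, where
$$\lambda=O(D^{-(q-1)/2}),\qquad N\lambda\le D^{k/2-\varepsilon/3}.\tag{8}$$
Then $\lambda\lesssim d_0^{-(q-1)/2-\varepsilon/12}$ and $N\lambda\lesssim d_0^{k/2-\varepsilon/5}$.

The norm $r$ of a weight vector satisfies $|r^2-1|\le d^{-1/2}\log d$ with probability $1-d^{-\omega(1)}$. The coefficient of $\mathrm{He}_{m-2i}(z)$ in $\mathrm{He}_m(rz)$ is $O(|r^2-1|^i)$. Hence $g(z)=\sqrt\lambda\,\sigma(rz)$ satisfies
$$c_j(g)^2\lesssim\lambda\,d^{-\max(k-j,0)/2}.$$
So (3) holds for $N$ samples in dimension $d_0$, with $\varepsilon/20$ in place of $\varepsilon$. Apply Theorem 3.1 and append $d-d_0$ independent Gaussian coordinates. This simulates $N$ samples of model (1) with direction $(w,0)$, and the radius may vary between samples. A random rotation makes the direction uniform. Restricting an estimate to the original $d_0$ coordinates can only increase its overlap.

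**Selection.** Suppose that a polynomial-size list of unit vectors contains one with overlap $\eta$ with $w$. Lemma A.1 provides an independent tensor $Y_3$ of order three and strength at least $d_0$. The noise in $\langle Y_3,v^{\otimes3}\rangle$ is $O(\sqrt{\log d_0})$ over the whole list. The member maximizing $|\langle Y_3,v^{\otimes3}\rangle|$ therefore has overlap at least $\eta-o(1)$. A reduction may thus try polynomially many choices of its parameters, including the value of $d$ corresponding to $d_0$, on the same input.

*Proof of Theorem 3.2(1).* Use padding with $D=d$, $N=n$ and one radius drawn from the prior. A weak recovery algorithm would then contradict Conjecture 2.1. ∎

*Proof of the lower bound in Theorem 3.3.* By the same change of dimension, we may assume that $\lambda\le d^{1-k/2-\varepsilon}$ and $n\lambda\le d^{k/2-\varepsilon}$, with a smaller $\varepsilon$.

Take $g=\sqrt{\lambda/k!}\,\mathrm{He}_k$. By (6), both $g^2$ and $\mathcal B(b_1^2)$ are even polynomials with top term $(\lambda/k!)\mathrm{He}_{2k}$. The bracket in (7) therefore has top term $-(\lambda/k!)\mathrm{He}_{2k}$, which does not depend on $y$. Delete this term.

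The remaining coefficients satisfy (5). For the first-order term, $\lambda(n+d^{k-1})\lesssim d^{k/2-\varepsilon}$. The second-order terms have even $j$ with $2\le j\le2k-2$, and
$$n\lambda^2\le d^{1-2\varepsilon},\qquad d^{j-1}\lambda^2\le d^{j+1-k-2\varepsilon}\le d^{j/2-2\varepsilon}.$$
The deletion adds $\lambda\mathrm{He}_{2k}(t)/(2\,k!)$ to the density in Lemma A.3. Up to the same error as before, this is the density of model (1) with covariates (4). The total squared Hellinger distance is $\lesssim n\lambda^3\le d^{2-k/2-3\varepsilon}=o(1)$, which proves the lower bound.

For the last assertion, write the normalized density (4) as $1+h(w^\star\cdot x)$. The function $h$ is even and centered, with $\|h\|^2=O(\lambda^2)$. For independent uniform $w,w'$, the $\chi^2$-divergence of the design from the Gaussian law is thus at most
$$\mathbb E\exp\big(O(n\lambda^2)(w\cdot w')^2\big)-1.$$
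This tends to zero because $n\lambda^2=o(d)$. ∎

## C Proof of Theorem 4.2 and Theorem 4.1(1)

Rescale the labels so that $\Delta=1$, decreasing $\varepsilon$ if necessary. Let $\theta_\ell=w_\ell^\star/\|w^\star_\ell\|$, $\psi_\ell(x)=\sigma(\theta_\ell\cdot x)$ and $\bar\sigma(x)=\mathbb E_w\sigma(w\cdot x)$. Define
$$F(x)=\sum_{\ell\in S}a_\ell\big(\sigma(w_\ell^\star\cdot x)-\bar\sigma(x)\big),\qquad\hat F=\hat f-(f-F).$$
Then $f-\hat f=F-\hat F$, and $\hat F$ can be computed from the data and the neurons outside $S$. The function $\sigma(w_\ell^\star\cdot x)$ differs from $\psi_\ell$ by $O(1/d)$ in expected squared norm, and $\|\bar\sigma\|=o(1)$. Hence $\mathbb E\|F\|^2=(1+o(1))A$.

Suppose that the risk is at most $(1-\eta)A$ along a subsequence, for a fixed $\eta>0$. By rotating the data at random and undoing the rotation on the output, we may assume that the learner is rotation equivariant. By projecting onto a ball and halving $\eta$, we may assume that $\|\hat F\|\le d^C$. Then, for large $d$,
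$$\mathbb E\|\hat F\|^2\le5A,\qquad\mathbb E\langle F,\hat F\rangle\ge\eta A/3.$$

**Step 1: the learner responds to some neuron.** For $\ell\in S$, set
$$\mu_\ell=\mathbb E[\hat F\mid\theta_\ell]-\mathbb E\hat F,\qquad\kappa_\ell=\langle\mu_\ell,\psi_\ell\rangle,\qquad v_\ell=\mathbb E[\langle\hat F,\psi_\ell\rangle^2\mid\theta_\ell].$$
By equivariance, $\|\mu_\ell\|$, $\kappa_\ell$, $v_\ell$ and $\mathbb E[\|\hat F\|^2\mid\theta_\ell]$ do not depend on $\theta_\ell$. Let $m_\ell=\lceil D^{\varepsilon/2-k/2}A/a_\ell^2\rceil$. We claim that
$$\sum_{\ell\in S}\|\mu_\ell\|^2\le5A,\qquad\sum_{\ell\in S}a_\ell\kappa_\ell\ge\frac{\eta A}4,\qquad\sum_{\ell\in S}\frac{v_\ell}{m_\ell}\le11A.\tag{9}$$

The functions $\tilde\mu_\ell=\mathbb E[\hat F\mid w^\star_\ell]-\mathbb E\hat F$ are projections of $\hat F$ onto orthogonal subspaces, because the neurons are independent. So $\sum_\ell\mathbb E\|\tilde\mu_\ell\|^2\le5A$, and Jensen's inequality gives the first bound.

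Next, $\mathbb E\langle F,\hat F\rangle=\sum_\ell a_\ell\,\mathbb E\langle\tilde\mu_\ell,\sigma(w_\ell^\star\cdot x)\rangle$. By Cauchy–Schwarz, replacing $\sigma(w^\star_\ell\cdot x)$ with $\psi_\ell$ changes this sum by $O(A/\sqrt d)$. This gives the second bound.

Finally, with probability $1-d^{-\omega(1)}$ we have $|\langle\psi_\ell,\psi_{\ell'}\rangle|\le|\theta_\ell\cdot\theta_{\ell'}|^k\lesssim d^{-k/2}$ for all $\ell\ne\ell'$. Also $\sum_\ell1/m_\ell\le D^{k/2-\varepsilon/2}$. The matrix $(\langle\psi_\ell,\psi_{\ell'}\rangle/m_{\ell'})$ therefore has absolute row sums at most $2$. It has the same nonzero eigenvalues as the operator $\sum_\ell\psi_\ell\otimes\psi_\ell/m_\ell$, so $\sum_\ell\langle\hat F,\psi_\ell\rangle^2/m_\ell\le2\|\hat F\|^2$. The exceptional event contributes $o(A)$, which proves the third bound.

By (9), some $\ell\in S$ satisfies $a_\ell\kappa_\ell\ge\frac\eta{68}(a_\ell^2+\|\mu_\ell\|^2+v_\ell/m_\ell)$. In particular $|a_\ell|\le68|\kappa_\ell|/\eta$, and so
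$$a_\ell^2+\|\mu_\ell\|^2+v_\ell/m_\ell=O(\kappa_\ell^2).\tag{10}$$
By selection, we may assume that the reduction knows this index.

**Step 2: planting the spike.** We run the learner $M=m_\ell\lceil\log d\rceil$ times with $\theta_\ell=(w,0)$. Each run uses a fresh radius for neuron $\ell$ and fresh values of all other neurons. The hypotheses give
$$Mna_\ell^2\le\lceil\log d\rceil\big(na_\ell^2+D^{\varepsilon/2-k/2}nA\big)\le D^{k/2-\varepsilon/3}.$$
So (8) holds with $N=Mn$ and $\lambda=a_\ell^2$. Padding supplies all the single-index samples at once, with $\sigma$ replaced by $-\sigma$ if $a_\ell<0$. We add the outputs of the other neurons to the labels.

Let $\Psi$ be the average of the $M$ copies of $\hat F$, minus $\mathbb E\hat F$. The last term can be estimated to any inverse-polynomial accuracy by simulating the whole model without the tensor. The mean of $\Psi$ is $\mu_\ell$. By (10),
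$$\operatorname{Var}\langle\Psi,\psi_\ell\rangle\le v_\ell/M=o(\kappa_\ell^2),\qquad\mathbb E\|\Psi-\mu_\ell\|^2\le5A/M=o(D^{k/2-\varepsilon/2}\kappa_\ell^2).$$
With high probability, therefore,
$$\langle\Psi,\psi_\ell\rangle^2/\|\Psi\|^2=\Omega(D^{-k/2+\varepsilon/2}).$$

**Step 3: recovering the spike.** Write $\Psi=\sum_j\langle\Psi_j,\mathbf H_j(x)\rangle$ with symmetric tensors $\Psi_j$. Then
$$\|\Psi\|^2=\sum_jj!\,\|\Psi_j\|^2,\qquad\langle\Psi,\psi_\ell\rangle=\sum_{j=k}^qc_j(\sigma)\langle\Psi_j,\theta_\ell^{\otimes j}\rangle.$$
Let $Q_j$ be the restriction of $\Psi_j$ to the first $d_0$ coordinates, scaled to unit norm. For some $j\in[k,q]$,
$$\langle Q_j,w^{\otimes j}\rangle^2\ge d_0^{-k/2+\varepsilon/4}\ge d_0^{-j/2+\varepsilon/4}.$$

Let $t=\lceil8/\varepsilon\rceil$. If the source has large enough order, Lemma A.1 provides both the tensor used in Step 2 and an independent tensor of order $tj+1$ and strength $d_0^{tj/2}$. Contracting the latter with $Q_j^{\otimes t}$ gives $\beta w+\mathcal N(0,I_{d_0})$, where $\beta^2\ge d_0^{t\varepsilon/4}\ge d_0^2$. This vector has overlap $1-o(1)$ with $w$. Selection over $j$ contradicts Conjecture 2.1 and proves Theorem 4.2. ∎

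*Proof of Theorem 4.1(1).* The risk bound is Theorem 4.2 with $S=[p]$ and $D=d$. For the statement about lists, use padding and a random rotation to plant the spike as one neuron. The neurons are exchangeable. A list that meets a non-vanishing fraction of them therefore meets the planted one with non-vanishing probability, and selection contradicts Conjecture 2.1. ∎

## D Upper bounds

These bounds show that the reduction gives the correct exponent. For odd $k$ we contract two copies of the tensor along one index, as in overcomplete tensor decomposition (Ge and Ma, 2015; Ding et al., 2022). The bound on the cross terms follows the argument of Ge and Ma.

**Proposition D.1.** *Let $p\le d^{k/2-\varepsilon}$ and $T=\sum_{\ell\le p}w_\ell^{\otimes k}$, with independent $w_\ell\sim\mathcal N(0,I_d/d)$. Suppose that, given the weights, we have a sufficiently large constant number of independent estimates $\hat T=T+E$ with*
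$$\mathbb EE=0,\qquad\mathbb E\langle E,B\rangle^2\le\nu\|B\|^2\ \text{ for all }B,\qquad\nu=d^{-k/2-\varepsilon}.$$
*Then one can efficiently compute $\tilde T$ with $\|\tilde T-T\|^2=o(p)$ with high probability.*

*Proof.* Below, $c>0$ is a constant depending on $\varepsilon$. Let $\Pi_m$ project onto traceless symmetric tensors of order $m$, and let $b_\ell=\Pi_mw_\ell^{\otimes m}$. Then $\mathbb E\|b_\ell-w_\ell^{\otimes m}\|^2=O(1/d)$, and $\mathbb Eb_\ell b_\ell^\top=O(d^{-m})\Pi_m$ by Schur's lemma. The Chernoff inequality gives, for every fixed $m$,
$$\Big\|\sum_\ell b_\ell b_\ell^\top\Big\|_{\rm op}\lesssim1+p/d^m.\tag{11}$$
Take $m=k/2$ for even $k$ and $m=k-1$ for odd $k$. Then $K=\sum_\ell b_\ell b_\ell^\top$ has rank at most $p$ and norm $\lesssim1$. View $T$ as a $d^m\times d^{k-m}$ matrix.

*Step 1: $\|KT-T\|^2\le d^{-c}p$ with high probability.* Write
$$KT-T=\sum_\ell U_\ell+\sum_\ell b_\ell\otimes\rho_\ell,$$
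where
$$U_\ell=(\|b_\ell\|^2b_\ell-w_\ell^{\otimes m})\otimes w_\ell^{\otimes(k-m)},\qquad\rho_\ell=\sum_{\ell'\ne\ell}\langle b_\ell,b_{\ell'}\rangle w_{\ell'}^{\otimes(k-m)}.$$
The $U_\ell$ are independent, with $\mathbb E\|U_\ell\|^2=O(1/d)$ and $\|\mathbb EU_\ell\|^2=\mathbb E\langle U_1,U_2\rangle=O(d^{-k/2})$. Their sum thus has mean square $O(p/d+p^2/d^{k/2})$.

The second sum has squared norm at most $\|K\|_{\rm op}\sum_\ell\|\rho_\ell\|^2$. Given $w_\ell$, the terms of $\rho_\ell$ are independent, with mean square $O(d^{-m})\|b_\ell\|^2$. Their mean is zero for odd $k$ and $O(d^{-m})b_\ell$ for even $k$. Hence $\mathbb E\|\rho_\ell\|^2=O(d^{-\varepsilon})$, and Markov's inequality proves the claim.

*Step 2: estimating $K$.* We construct $\hat K$ such that, for typical weights, $G=\hat K-K$ satisfies
$$\mathbb E\|Gv\|^2+\mathbb E\|G^\top v\|^2\le d^{-c}\|v\|^2\quad\text{for all }v.\tag{12}$$
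For even $k$, take $\hat K=\Pi_m\hat T\Pi_m$. Each term in (12) is at most $\nu d^m\|v\|^2$.

For $k=2h+1$, let $e_\ell=\Pi_hw_\ell^{\otimes h}$ and $P_\ell=e_\ell e_\ell^\top$. Slicing $T$ along one index and projecting both sides gives the matrices $T_\alpha=\sum_\ell w_{\ell\alpha}P_\ell$, $\alpha\le d$. With two independent estimates, set
$$\hat K=\Pi_m\Big(\sum_\alpha\hat T_\alpha\otimes\hat T'_\alpha\Big)\Pi_m.$$
Since $\Pi_m(e_\ell\otimes e_\ell)=b_\ell$, its mean is
$$\sum_\ell\|w_\ell\|^2b_\ell b_\ell^\top+\Pi_m\Gamma\Pi_m,\qquad\Gamma=\sum_{\ell\ne\ell'}(w_\ell\cdot w_{\ell'})P_\ell\otimes P_{\ell'}.$$
The first term differs from $K$ by $\lesssim d^{-1/2}$ in operator norm.

Flipping the sign of $w_\ell$ preserves its law and $P_\ell$, so we may insert independent signs $\tau_\ell$ in $T_\alpha$ and $\Gamma$. By decoupling (de la Peña and Giné, 1999), $\mathbb E_\tau\|\Gamma\|_{\rm op}$ is at most a constant times the expected norm of
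$$\sum_\ell\tau_\ell P_\ell\otimes C_\ell,\qquad C_\ell=\sum_{\ell'\ne\ell}\tau'_{\ell'}(w_\ell\cdot w_{\ell'})P_{\ell'},$$
with $\tau'$ an independent copy of $\tau$. Put $\Lambda=1+p/d^h$. All coordinates and all pairwise inner products of the weights are $\lesssim d^{-1/2}$. Khintchine's inequality and (11) then give
$$\|T_\alpha\|_{\rm op},\ \|C_\ell\|_{\rm op}\lesssim\sqrt{\Lambda/d},\qquad\|\Gamma\|_{\rm op}\lesssim\sqrt\Lambda\cdot\sqrt{\Lambda/d}\lesssim d^{-\varepsilon}.$$

For the fluctuations, identify $v$ with a $d^h\times d^h$ matrix $V$. Applying the covariance bound entry by entry gives
$$\mathbb E\Big\|\sum_\alpha T_\alpha VE_\alpha'^\top\Big\|^2\le\nu d^h\sum_\alpha\|T_\alpha V\|^2\lesssim\nu d^h\Lambda\|V\|^2,\qquad\mathbb E\Big\|\sum_\alpha E_\alpha VE_\alpha'^\top\Big\|^2\le\nu^2d^k\|V\|^2.$$
The other mixed term and the transposes obey the same bounds, which proves (12).

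*Step 3: iteration.* With fresh estimates for every factor, output $\tilde T=\hat K_R\cdots\hat K_1(T+E)$, for a large constant $R$. Each factor multiplies mean square norms by $\lesssim1$. Telescoping, Steps 1 and 2 show that $\hat K_R\cdots\hat K_1T-T$ has mean square $\lesssim d^{-c}p$. The noise term is
$$G_R\cdots G_1E+\sum_{t=1}^R\hat K_R\cdots\hat K_{t+1}\,K\,G_{t-1}\cdots G_1E.$$
The first part has mean square at most $d^{-cR}\nu d^k=o(1)$. For the others, the covariance bound and the transposed bound in (12) give
$$\mathbb E\|KG_{t-1}\cdots G_1E\|^2\le\nu d^{k-m}\|K\|_F^2\lesssim d^{-\varepsilon}p.\qquad∎$$

*Efficient algorithms in Theorems 3.2, 3.3 and 4.1.* Split the data into a constant number of batches, and average $y\,\mathbf H_k(x)$ in each. When $y$ has bounded second moment, Gaussian hypercontractivity bounds the covariance operator of each average by $O(1/n)$.

In the single-index models the mean is $\sqrt\lambda\,(c_k(\sigma)+o(1))(w^\star)^{\otimes k}$. Apply Proposition D.1 with $p=1$ and $\varepsilon/2$. Its output is a homogeneous polynomial of fixed degree in the estimates, so scalar factors $1+o(1)$ do not matter. The top left singular vector of the $d\times d^{k-1}$ flattening of $\tilde T$ has overlap $1-o(1)$.

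For the committee machine, first suppose that $p>d^{k/2-\varepsilon/2}$, so that $n\ge d^{k+\varepsilon/2}$. Subtract $\mathbb E_Wf$ from the labels. The average then estimates the degree-$k$ part of $f-\mathbb E_Wf$ with risk $O(d^k/n)=o(1)$. That part has mean square $c_k(\sigma)^2/k!+o(1)$, as required.

Otherwise, the condition on $p$ forces $q=k$. The mean of the average is then $\pm\sqrt{k!/p}\,T$, and Proposition D.1 with $\varepsilon/2$ recovers the degree-$k$ part of $f$. The remaining part has mean square $O(1/d+p/d^{k/2})=o(1)$, because $\|\bar\sigma\|^2=O(d^{-k/2})$. Since $\|f\|\to1$ in mean square, projecting the predictor onto the ball of radius $2$ turns the bound in probability into a bound on the risk.

*Statistical estimators in Theorems 3.2 and 4.1.* Take a $d^{-C}$-net of the weight matrices whose rows have norm $1\pm d^{-1/2}\log d$. It has $\exp(O(pd\log d))$ points. For large $C$, the data are within $o(1)$ in total variation of data generated by the nearest net point.

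The Hellinger affinity between the one-sample laws of $f$ and $f'$ is $\mathbb E\,e^{-(f-f')^2/(8\Delta)}$. By hypercontractivity and the Paley–Zygmund inequality, it is at most $1-c\min(\|f-f'\|^2,1)$. The probability that $f'$ has larger likelihood than $f$ is at most the $n$-th power of this affinity. A union bound shows that, for $n\gg pd\log d$, maximum likelihood over the net satisfies
$$\|f-\hat f\|^2=O(pd\log d/n)$$
with high probability. This proves Theorem 4.1(3). In model (1) the error is $o(\lambda)$, which forces overlap $1-o(1)$ and proves Theorem 3.2(3). ∎
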